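\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eins}{\boldsymbol{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}[1]{\|#1\|_{\square}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{The Extent of Local Adaptivity in Greedy Gradient Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether gradient boosting adapts to local smoothness by itself, with greedily fitted histogram cells, one learning rate and one global stopping time. Let the target function on $[0,1]^d$ be $\alpha$-H\"older everywhere and $\beta$-H\"older, $\beta>\alpha$, on an unknown region. For $d=1$ and $\beta\le1$, we prove that the boosting iterates attain the minimax rate for $\beta$ inside that region, up to logarithms. For every $d\ge2$, we prove that this can fail, because error leaks in from the rough region along long thin cells. For single-cell base learners on a grid, the worst-case squared error inside the smooth region is of exact order
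\[
(\log n/n)^{2\beta/(2\beta+d)}+(\log n/n)^{2\alpha/(2\alpha+d-1)}
\]
whenever $\beta\le d/12$ or $\alpha\le(d-1)/12$. In this range, boosting is locally adaptive if and only if $\beta\le\alpha d/(d-1)$. The lower bound holds for all exponents, for random design and for least squares trees. Finally, a logarithmic cap on the bin width removes the leak and gives local adaptivity for $\beta<d/4$ under every covariate distribution.
\end{abstract}

\section{Introduction}\label{sec:intro}

Ensemble methods combine simple learners either in parallel, as in random forests \cite{breiman}, or sequentially, as in gradient boosting \cite{friedman}. A natural explanation for the success of boosting is that it follows the residuals. It should therefore use fine cells where the target function is rough and leave the smooth regions alone.

Hang \cite{hang} turned this explanation into a mathematical question by considering target functions whose H\"older exponent changes from region to region. Building on the boosted histogram transform \cite{cai}, that paper introduced the \textit{adaptive boosting histogram transform} (ABHT) and showed a finite-sample advantage over the \textit{parallel ensemble histogram transform} (PEHT) of \cite{hte}. However, ABHT obtains its adaptivity from an added mechanism, which selects a bin width and takes a stopping decision region by region. Its analysis also replaces the boosting iterates by empirical risk minimizers. This leaves open whether local adaptivity is a property of gradient boosting itself.

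We study this question for the ordinary algorithm. Each step fits the best base learner to the current residuals, and the whole procedure stops when the best gain falls below a threshold. The difficulty is that a cell may meet both the rough and the smooth region, and that boosting keeps running for as long as the rough region requires. Our contributions are the following.

\textit{(i)} We determine the exact local rate of boosting with single cells on a grid (Theorem~\ref{thm:exact}). It is the slower of the minimax rate of the smooth region in dimension $d$ and the minimax rate of the rough region in dimension $d-1$. Local adaptivity thus has a phase transition at $\beta/\alpha=d/(d-1)$. The upper bound requires $\beta\le d/12$ or $\alpha\le(d-1)/12$. For $d\ge12$, this includes the whole range $0<\alpha<\beta\le1$ considered in \cite{hang}.

\textit{(ii)} We show that the loss of adaptivity is a general phenomenon (Theorem~\ref{thm:lower}). It occurs in every dimension $d\ge2$ and for all learning rates. It affects every least squares boosting scheme with boundedly many cells per step which takes only significant steps and continues until no box is significant.

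\textit{(iii)} We prove local adaptivity in two situations, assuming only boundedness of the target function outside the region of interest. In dimension one it holds for the unmodified algorithm with a small learning rate (Theorem~\ref{thm:one}). In general dimension it holds for $\beta<d/4$ once the bin width is at most $(\log n)^{-2}$ (Theorem~\ref{thm:cap}).

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:method} describes the algorithms. Section~\ref{sec:main} states the results and relates them to earlier work. Section~\ref{sec:error} presents the error analysis, and Section~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Let $\X=[0,1]^d$. A \textit{box} is a product of intervals, and $|A|$ is its volume. For a cube $Q$, we write $Q\oplus\delta$ for the cube enlarged by $\delta$ on every side. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants may depend on the fixed parameters $d,\alpha,\beta,M,\sigma,U,K,J,\Lambda$ introduced below, but never on $n,m,\lambda$ or $f$. All theorems are asserted for sufficiently large $n$. We put
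\[
\theta(\alpha,p):=\frac{2\alpha}{2\alpha+p}.
\]

\subsection{Least Squares Regression}

We observe $Y_i=f(X_i)+\varepsilon_i$, where the $\varepsilon_i$ are independent centered Gaussian variables, independent of the design. Fix $\sigma>0$. We use two models.

\begin{itemize}
\item[(R)] \textit{Random design.} The points $X_1,\dots,X_n$ are i.i.d.\ with law $\PP_X$, and $\operatorname{Var}\varepsilon_i=\sigma^2$. Unless stated otherwise, $\PP_X$ is uniform on $\X$.
\item[(G)] \textit{Grid design.} The $X_i$ are the centers of the $m^d$ pixels of side $1/m$, where $m\le n$, and $\operatorname{Var}\varepsilon_i=\sigma^2m^d/n$.
\end{itemize}
For $m^d=n$, model (G) is the usual equispaced regression. For larger $m$, it is the discretized white noise model with effective sample size $n$.

Let $\D$ be the empirical measure of the design points. We regard $f$, $\varepsilon$ and $y=f+\varepsilon$ as elements of $L_2(\D)$, whose inner product and norm are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$. The \textit{local error} of an estimator $\hat f$ on $K\subset\X$ is
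\[
\Err_K(\hat f):=\|(\hat f-f)\eins_K\|^2 .
\]
For a box $A$ with $\D(A)>0$, let $\varphi_A:=\eins_A/\D(A)^{1/2}$. The \textit{box norm} is $\bx{u}:=\max_A|\ip{u}{\varphi_A}|$.

\subsection{Local H\"older Smoothness}

For a cube $Q$ and $\alpha>0$, let $k=\lceil\alpha\rceil-1$. The class $C^\alpha(Q,M)$ consists of the functions whose derivatives up to order $k$ are bounded by $M$ on $Q$, and whose derivatives of order $k$ are $(\alpha-k)$-H\"older on $Q$ with constant $M$. For an open set $U\subset(0,1)^d$, we write $f\in C^\beta(U,M)$ if $f\in C^\beta(Q,M)$ for every cube $Q\subset U$. For $0<\alpha\le\beta$, let
\[
\mathcal F(\alpha,\beta,U):=C^\alpha(\X,M)\cap C^\beta(U,M).
\]
Throughout, $K$ is a compact subset of $U$ with nonempty interior. The benchmark on $K$ is the minimax rate $n^{-\theta(\beta,d)}$ \cite{stone}. We call a method \textit{locally adaptive} if it attains this rate up to logarithmic factors without knowing $U$ or $\beta$.

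\section{Greedy Gradient Boosting with Histogram Cells}\label{sec:method}

For $J\in\mathbb N$ and $h\in(0,1]$, let $\mathcal G_{J,h}$ be the set of functions $\sum_{i=1}^Jc_i\eins_{A_i}$, where the $A_i$ are disjoint, possibly empty, boxes contained in a common cube of side $h$. The value $h=1$ places no restriction on the cells.

\begin{definition}[The algorithm $\mathrm{GB}(J,h)$]\label{def:gb}
Given a learning rate $\rho\in(0,1]$ and a threshold $\lambda>0$, start from $f_0=0$ and repeat the following for $t=0,1,\dots$
\begin{enumerate}
\item Compute the residual $r_t=y-f_t$ and a minimizer $g_t$ of $\|r_t-g\|$ over $g\in\mathcal G_{J,h}$.
\item If the gain $\|r_t\|^2-\|r_t-g_t\|^2$ is at most $\lambda^2$, set $\tau=t$ and return $f_\tau$.
\item Otherwise, set $f_{t+1}=f_t+\rho g_t$.
\end{enumerate}
\end{definition}

This is least squares gradient boosting \cite{friedman}. The case $\mathrm{GB}(1,1)$ is also known as optimal rule boosting \cite{boley}, or as matching pursuit \cite{mallat} with shrinkage over the dictionary of boxes. Ties may be broken arbitrarily.

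Define $\|u\|_*:=\sup\{\ip ug:g\in\mathcal G_{J,h},\ \|g\|\le1\}$. Then $\|u\|_*\le\sqrt J\bx u$, and the two norms coincide for $J=h=1$. Since $g_t$ is an orthogonal projection of $r_t$, the gain equals $\mu_t^2$, where
\[
\mu_t:=\|g_t\|=\|r_t\|_* .
\]
For $t<\tau$ we put $\varphi_t:=g_t/\mu_t$, so that $\ip{r_t}{\varphi_t}=\mu_t>\lambda$. Each step lowers $\|r_t\|^2$ by at least $\rho\lambda^2$, and hence $\tau<\infty$. We write $e_t:=f-f_t=r_t-\varepsilon$.

Our general lower bound does not depend on how the cells are chosen.

\begin{definition}[Thresholded run]\label{def:run}
Let $J\in\mathbb N$ and $\Lambda\ge1$. A \textit{thresholded run} is a finite sequence $f_0=0$, $f_{t+1}=f_t+\rho_tg_t$, $t<\tau$, with the following properties. Each $\rho_t$ lies in $(0,1]$. Each $g_t$ is the orthogonal projection of $r_t=y-f_t$ onto the span of the indicators of at most $J$ disjoint boxes. Moreover,
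\[
\|g_t\|\ge\lambda\quad\text{for }t<\tau,\qquad\text{and}\qquad\bx{r_\tau}\le\Lambda\lambda .
\]
\end{definition}

The algorithm $\mathrm{GB}(J,1)$ produces such a run with $\Lambda=1$. So does gradient boosting with least squares optimal trees with $J\ge2d+1$ leaves and the same stopping rule, because every box is a leaf of such a tree.

We consider thresholds above the noise level,
\begin{equation}\label{eq:lambda}
\kappa_0\sqrt{\log n/n}\le\lambda\le n^{-1/4},
\end{equation}
where $\kappa_0$ is a sufficiently large constant depending only on $d$, $\sigma$ and $J$ unless stated otherwise. The choice of main interest is $\lambda\asymp\sqrt{\log n/n}$, for which $\lambda^{2\theta}\asymp(\log n/n)^\theta$.

\section{Main Results}\label{sec:main}

For $d\ge2$, define
\[
\theta_*:=\theta(\beta,d)\wedge\theta(\alpha,d-1)=\frac{2\beta}{2\beta+d}\wedge\frac{2\alpha}{2\alpha+d-1}.
\]
The lower bounds in model (G) require the grid to resolve the cells that carry the leak, namely
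\begin{equation}\label{eq:grid}
m^{2\alpha+d-1}\ge n .
\end{equation}
This holds for every $\alpha$ when $m=n$, and for $\alpha\ge1/2$ when $m^d=n$.

\subsection{The Exact Local Rate}\label{sec:exact}

\begin{theorem}\label{thm:exact}
Consider model {\rm(G)} with $d\ge2$. Assume that $\theta_*\le1/7$, that is, $\beta\le d/12$ or $\alpha\le(d-1)/12$. Run $\mathrm{GB}(1,1)$ with any $\rho\le1/50$ and with $\lambda$ as in \eqref{eq:lambda}.
\begin{itemize}
\item[(i)] For all $U$, $K$ and $f\in\mathcal F(\alpha,\beta,U)$, with probability at least $1-1/n$,
\[
\Err_K(f_\tau)\lesssim\lambda^{2\theta_*}.
\]
\item[(ii)] Let $U$ and $K$ be the cubes of sides $1/8$ and $1/16$ centered in $\X$, and assume \eqref{eq:grid}. There is an $f\in\mathcal F(\alpha,\beta,U)$ such that, with probability at least $1-1/n$,
\[
\Err_K(f_\tau)\gtrsim\lambda^{2\theta_*}.
\]
\end{itemize}
The constants do not depend on $\rho$.
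\end{theorem}

The two bounds agree, including the power of the logarithm. Since $\theta_*=\theta(\beta,d)$ exactly when $\beta\le\alpha d/(d-1)$, this inequality is necessary and sufficient for local adaptivity in the range of the theorem. The geometry in (ii), a smooth central cube with a rough surrounding, is that of \cite[Assumption 2]{hang}.

\subsection{Lower Bound for General Boosting Schemes}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $J\in\mathbb N$ and $\Lambda\ge1$. There are finite unions of boxes $K\subset U$, depending only on $d,J,\Lambda$, with the following property. Let $0<\alpha\le\beta$, let $\lambda$ satisfy \eqref{eq:lambda}, and consider either model {\rm(R)}, or model {\rm(G)} with \eqref{eq:grid}. Then there is an $f\in\mathcal F(\alpha,\beta,U)$ such that, with probability at least $1-C/n$, every thresholded run satisfies
\[
\Err_K(f_\tau)\gtrsim\lambda^{2\theta_*}.
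\]
If $\theta_*=\theta(\alpha,d-1)$, then $f$ can be chosen to vanish on $U$.
\end{theorem}

For example, take $d=2$ and $\alpha=1/4$. On a region where the target function is identically zero, tree boosting can have squared error at least of order $n^{-1/3}$. The minimax rate for a Lipschitz function there is $n^{-1/2}$.

The dimension $d-1$ has a geometric meaning. Suppose that $f$ has amplitude $\delta^\alpha$ along a rod of length one and cross-section $\delta^{d-1}$, except for gaps where the rod crosses $U$. When $\delta^{2\alpha+d-1}\asymp\lambda^2$, the whole rod can be significant while its separate pieces are not. Boosting then fits across the gaps. There is room for about $\delta^{-(d-1)}$ parallel rods, and together they leave an error of order $\delta^{2\alpha}$ in $U$.

\subsection{Local Adaptivity in Dimension One}\label{sec:one}

\begin{theorem}\label{thm:one}
Consider model {\rm(R)} with $d=1$. Run $\mathrm{GB}(1,1)$ with $\rho\le n^{-1/2}$ and $(\log n)^5n^{-1/2}\le\lambda\le n^{-1/4}$. Let $f$ be measurable with $|f|\le M$, and suppose that $f\in C^\beta(U,M)$ for some $\beta\in(0,1]$. Then, with probability at least $1-C/n$,
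\[
\Err_K(f_\tau)\lesssim\lambda^{2\theta(\beta,1)}.
\]
\end{theorem}

With the smallest allowed $\lambda$, this is $n^{-2\beta/(2\beta+1)}$ up to a logarithmic factor. The tuning involves neither $U$ nor $\beta$. A single run is therefore nearly minimax on each of finitely many regions with different exponents.

\subsection{Local Adaptivity with Bounded Bin Width}\label{sec:cap}

The next theorem shows that the long cells are responsible for the leak. Let $\bar f_\tau$ denote $f_\tau$ clipped at $\pm M$.

\begin{theorem}\label{thm:cap}
Consider model {\rm(R)} with any $d\ge1$ and an arbitrary law $\PP_X$ on $\X$. Fix $J\in\mathbb N$, $\rho\in(0,1]$ and
\[
0<\beta_0<\frac{(2-\rho)\,d}{8-2\rho}.
\]
Run $\mathrm{GB}(J,h)$ with $h=(\log n)^{-2}$ and with $\lambda$ as in \eqref{eq:lambda}. Let $f$ be measurable with $|f|\le M$, and suppose that $f\in C^\beta(U,M)$ for some $\beta\le\beta_0$. Then, with probability at least $1-C/n$,
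\[
\Err_K(f_\tau)+\int_K(\bar f_\tau-f)^2\,d\PP_X\lesssim\lambda^{2\theta(\beta,d)}.
\]
Here $\kappa_0$ and the implied constant may also depend on $\rho$ and $\beta_0$.
\end{theorem}

The integral is the excess risk restricted to $K$. The admissible smoothness grows from $d/6$ at $\rho=1$ to $d/4$ as $\rho\to0$. For $d\ge5$ and $\rho\le1/2$, it includes all $\beta\le1$. In higher dimension it also includes larger exponents, although the base learners are piecewise constant.

\subsection{Comparison with PEHT}

Consider the setting of Theorem~\ref{thm:exact}, with \eqref{eq:grid} and $\alpha<\beta\le1$. The bin width that makes PEHT minimax on $C^\alpha(\X,M)$ is $h_E\asymp n^{-1/(2\alpha+d)}$ \cite{hte}. At a design point, PEHT is a convex combination of the $O((mh_E)^d)$ responses within distance $\sqrt d\,h_E$, with weights independent of the noise. By the Cauchy--Schwarz inequality, its variance is at least of order $1/(nh_E^d)$. Its expected error on $K$ is therefore $\gtrsim n^{-\theta(\alpha,d)}$, for every $f$ and every ensemble size.

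Boosting with $\lambda\asymp\sqrt{\log n/n}$ is also globally minimax up to a logarithm, by Propositions~\ref{prop:oracle} and~\ref{prop:approx} below with $W$ the identity. Since $\theta_*>\theta(\alpha,d)$, it is in addition better than this PEHT on the smooth region by a positive power of $n$. This local advantage grows with $n$ and requires no local tuning.

\subsection{Comments and Discussions}

Earlier rates for boosting concern linear base learners \cite{buhlmann}, global risk \cite{zhang,barron}, or empirical risk minimizers used in place of the iterates \cite{cai,hang,ki}. Spatial adaptation is known for optimized trees \cite{donoho,xugt} and Bayesian trees \cite{rockova}. The closest recent result is due to Xu, Cai and Tan \cite{xuct}. They prove pointwise adaptation for a single CART tree with a gain threshold, under a sufficient impurity decrease condition. Distinct branches of one tree do not interact, whereas the cells chosen by boosting overlap. We know of no earlier local rate, upper or lower, for the iterates of greedy boosting.

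Our proofs use several known ideas. The potential in Proposition~\ref{prop:oracle} comes from the analysis of the pure greedy algorithm by DeVore and Temlyakov \cite{devore} and its version with shrinkage \cite{temlyakov}. See \cite{livshits} for optimal rates on interpolation classes and \cite{klusowski} for sharp worst-case rates. Those results concern the Hilbert norm that the algorithm itself minimizes. Our contribution at this point is to control other quadratic forms, and to construct one that separates long cells from short ones. Exponential weights are a classical localization device \cite{agmon}, and Proposition~\ref{prop:leak} rests on Fej\'er monotonicity \cite{bauschke}.

The results have the following limits. The matching upper bound in Theorem~\ref{thm:exact} is proved for single cells, on a grid, and for $\theta_*\le1/7$. We do not know whether it extends to larger $\theta_*$, to random design or to full trees. The lower bounds concern stopping by a gain threshold above the noise level. All cells are axis-parallel, and the upper bounds assume that the base learner is optimized exactly.

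\section{Error Analysis}\label{sec:error}

\subsection{Error Analysis for the Upper Bounds}\label{sec:errup}

\subsubsection{A Weighted Oracle Inequality}

For a self-adjoint positive semidefinite operator $W$ on $L_2(\D)$, put $\|u\|_W^2:=\ip{Wu}u$. The algorithm does not know $W$. It nevertheless decreases $\|e_t\|_W$ if every base learner is an approximate eigenvector of $W$.

\begin{proposition}\label{prop:oracle}
Let $\gamma\in[0,1)$, $\vartheta\in(0,1/2)$ and $\rho_0\in(0,1]$ satisfy
\begin{equation}\label{eq:cond}
\frac{\vartheta}{1-2\vartheta}<\frac{1-\gamma}{1+\gamma}-\frac{\rho_0}2 .
\end{equation}
Let $B>0$ and $\Phi(\mu):=B(\mu/\lambda)^{2\vartheta}$. Assume the following.
\begin{itemize}
\item[(a)] Every $\varphi\in\mathcal G_{J,h}$ with $\|\varphi\|=1$ has a weight $w(\varphi)>0$ such that, for all $u$,
\[
|\ip{Wu}\varphi-w(\varphi)\ip u\varphi|\le\gamma\,w(\varphi)\|u\|_* .
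\]
\item[(b)] Whenever $\mu\ge\lambda$ and $\|u\|_*\le2\mu$, we have $\ip{Wu}f\le\Phi(\mu)^{1/2}\|u\|_W+\Phi(\mu)$.
\end{itemize}
Then there are $\eta,C>0$, depending only on $\gamma,\vartheta,\rho_0$, such that if $\|\varepsilon\|_*\le\eta\lambda$, the algorithm $\mathrm{GB}(J,h)$ with $\rho\le\rho_0$ satisfies
\[
\|f_\tau-f\|_W^2+\rho\lambda^2\sum_{t<\tau}w(\varphi_t)\le CB .
\]
\end{proposition}

\subsubsection{Bounding the Approximation Error}

Condition (b) is an approximation bound in dual form. We verify it with the following estimate.

\begin{proposition}\label{prop:approx}
Let $P$ be a probability measure on $[0,1]^p$, let $Q\subset[0,1]^p$ be a cube, and let $f\in C^\alpha(Q,M)$. Let $0<\theta\le\theta(\alpha,p)$, $\theta<1/2$ and $h\in(0,1]$. Suppose that $u$ vanishes outside $Q$ and that $|\int_Au\,dP|\le\mu P(A)^{1/2}$ for all boxes $A$ with sides at most $h$. Then
\[
\Bigl|\int uf\,dP\Bigr|\lesssim\mu^\theta\|u\|_{L_2(P)}+\mu^{2\theta}+(\mu\wedge1)h^{-p/2},
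\]
with a constant independent of $P$ and $h$. For $h=1$, the last term can be omitted.
\end{proposition}

\subsubsection{Analysis of the Long Cells}

Multiplication by a cutoff function fails condition (a), since the cutoff varies across long cells. We repair this by adding operators that give long cells a large weight and short cells a small one. In model (G), let $\tilde u$ be the extension of $u$ that is constant on pixels and zero outside $\X$. We identify each box with the union of the pixels whose centers it contains. For $s\in(0,1/2)$, define $R_1$ by
\[
\ip{R_1u}v:=s\iiint|x_1-z_1|^{s-1}\,\tilde u(x_1,x')\,\tilde v(z_1,x')\,dx_1\,dz_1\,dx' ,
\]
and define $R_2,\dots,R_d$ in the same way for the other coordinates. These are one-dimensional Riesz potentials.

\begin{proposition}\label{prop:riesz}
Let $d\ge2$. There is an absolute constant $s\in(1/7,1/2)$ for which each $R_j$ is positive semidefinite and has the following properties.
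\begin{itemize}
\item[(i)] For every box $A$ with side lengths $\ell_1,\dots,\ell_d$ and every $u$,
\[
\bigl|\ip{R_ju}{\varphi_A}-2^{1-s}\ell_j^s\ip u{\varphi_A}\bigr|\le0.64\cdot2^{1-s}\ell_j^s\bx u .
\]
\item[(ii)] If $f\in C^\alpha(\X,M)$, $0<\theta\le\theta(\alpha,d-1)\wedge1/7$ and $\bx u\le2\mu$, then
\[
|\ip{R_ju}f|\lesssim\mu^\theta\|u\|_{R_j}+\mu^{2\theta}.
\]
\end{itemize}
\end{proposition}

Part (ii) is where the dimension $d-1$ enters the upper bound.

\subsubsection{Dissipation of Local Variance in Dimension One}

On the line, the greedy step has an exact property: to first order in $\rho$, it does not increase the variance of the residual on any interval. For $u,v\in L_2(\mathbb R)$, write $u(I)=\int_Iu$ and $\bx u=\sup_I|u(I)|/|I|^{1/2}$. For an interval $T$, put
\[
\operatorname{Cov}_T(u,v):=\int_Tuv-\frac{u(T)\,v(T)}{|T|}.
\]
Let $\chi>0$ satisfy $\int\chi\le3$, and let $\log\chi$ be Lipschitz with constant $1/L_0$. For $L\le L_0$, define
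\[
V_L(u,v):=\frac1L\int_{\mathbb R}\chi(z)\operatorname{Cov}_{[z,z+L]}(u,v)\,dz,\qquad V_L(u):=V_L(u,u)\ge0 .
\]

\begin{proposition}\label{prop:var}
Let $\varphi=\pm\eins_I/\sqrt\ell$, where $I$ is an interval of length $\ell$, and let $\omega$ be the sum of the values of $\chi$ at the endpoints of $I$. The following hold with absolute constants.
\begin{itemize}
\item[(i)] $V_L(u)\lesssim\int\chi u^2\lesssim V_L(u)+\bx u^2/L$.
\item[(ii)] $|V_L(u,\varphi)|\lesssim\omega\bx u\,(1\wedge L/\ell)^{1/2}$.
\item[(iii)] If $\int u\varphi=\bx u$, then $V_L(u,\varphi)\gtrsim\omega\bx u\,(1\wedge L/\ell)^2$.
\end{itemize}
\end{proposition}

\subsection{Error Analysis for the Lower Bounds}\label{sec:errlow}

Suppose that a signal can be made insignificant by changing it only on $K$. The next proposition shows that boosting cannot fit this signal without moving on $K$.

\begin{proposition}\label{prop:leak}
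Consider a thresholded run with $\rho_t\le\rho_0\le1$ for all $t$. Suppose that $f$ vanishes on $K$, that $q\ne0$ vanishes outside $K$, and that
\[
\sqrt J\,\bx{f-q+\varepsilon}\le(1-\rho_0/2)\lambda .
\]
Suppose also that there are $N$ disjoint boxes $A$ with $|\ip f{\varphi_A}|\ge(\Lambda+c)\lambda+\bx\varepsilon$, where $c>0$. Then
\[
\Err_K(f_\tau)\ge\frac{(Nc^2\lambda^2)^2}{4\|q\|^2}.
\]
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:noise}
Let $\nu:=2\sigma\sqrt{(d+1)\log n/n}$. In model {\rm(G)}, and in model {\rm(R)} with any $\PP_X$, we have $\bx\varepsilon\le\nu$ with probability at least $1-2n^{-2}$.
\end{lemma}

\begin{proof}
Given the design, there are at most $n^{2d}$ distinct vectors $\varphi_A$. Each $\ip\varepsilon{\varphi_A}$ is Gaussian with variance $\sigma^2/n$. The claim follows from a union bound.
\end{proof}

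In the proofs of the theorems we work on this event. By taking $\kappa_0$ large in \eqref{eq:lambda}, we can make $\nu/\lambda$ smaller than any prescribed constant.

\begin{lemma}\label{lem:design}
Consider model {\rm(R)} with uniform design, and fix a measurable $\zeta$ with $|\zeta|\le1$. With probability at least $1-1/n$, all boxes $A\subset\X$ satisfy
\begin{equation}\label{eq:design}
\Bigl|\int_A\zeta\,d\D-\int_A\zeta\,dx\Bigr|+\bigl|\D(A)-|A|\bigr|\lesssim\sqrt{\frac{|A|\log n}n}+\frac{\log n}n .
\end{equation}
On this event, $\bx\zeta\le\sqrt2\,\sup_A|A|^{-1/2}|\int_A\zeta\,dx|+C n^{-1/2}\log n$.
\end{lemma}

\begin{proof}
Apply Bernstein's inequality and a union bound to $\zeta_+\eins_A$, $\zeta_-\eins_A$ and $\eins_A$, for the boxes with corners in $n^{-1}\mathbb Z^d$. Every box lies between two such boxes, the inner one possibly empty, whose volumes differ by at most $2d/n$. Monotonicity gives \eqref{eq:design}. If $\D(A)\le(\log n)^2/n$, then $|\ip\zeta{\varphi_A}|\le\D(A)^{1/2}\le n^{-1/2}\log n$. Otherwise \eqref{eq:design} gives $|A|\le2\D(A)$, and the last claim follows on dividing \eqref{eq:design} by $\D(A)^{1/2}$.
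\end{proof}

We call $\chi(x)=\prod_j\chi_j(x_j)$ a \textit{product weight} if each $\chi_j$ takes values in $[0,1]$ and its superlevel sets are intervals.

\begin{lemma}\label{lem:weight}
Let $P$ be a probability measure, $A$ a box and $\chi$ a product weight on $A$. Suppose that $|\int_{A'}u\,dP|\le\mu P(A')^{1/2}$ for all boxes $A'\subset A$. Then, for $0\le w\le\inf_A\chi$,
\[
\Bigl|\int_A(\chi-w)u\,dP\Bigr|\le\bigl(\sup\nolimits_A\chi-w\bigr)\mu P(A)^{1/2}.
\]
In particular, $|\int_A\chi u\,dP|\le\mu P(A)^{1/2}$.
\end{lemma}

\begin{proof}
We have $\chi\eins_A=\int_{[0,1]^d}\eins_{A(t)}\,dt$, where $A(t)=\{x\in A:\chi_j(x_j)>t_j\text{ for all }j\}$ is a box. It equals $A$ for a set of $t$ of measure at least $\inf_A\chi$, and it is empty outside a set of measure $\sup_A\chi$. Hence $(\chi-w)\eins_A$ is a mixture of indicators of sub-boxes of $A$ with total mass at most $\sup_A\chi-w$.
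\end{proof}

\begin{lemma}\label{lem:round}
For a function $u$ on the grid and any box $A\subset\mathbb R^d$, not necessarily a union of pixels, we have $|\int_A\tilde u\,dx|\le\bx u|A|^{1/2}$.
\end{lemma}

\begin{proof}
We may assume that $A\subset\X$. Let $\xi_1,\dots,\xi_d$ be independent and uniform on $[0,1)$. Replace both endpoints $x$ of the $j$-th side of $A$ by $\lfloor mx+\xi_j\rfloor/m$. The resulting box $A^\xi$ is a union of pixels. It contains a given pixel with probability equal to the fraction of that pixel covered by $A$. Thus $\int_A\tilde u=\mathbb E\int_{A^\xi}\tilde u$ and $\mathbb E|A^\xi|=|A|$. Jensen's inequality completes the proof.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:errup}}

\begin{proof}[Proof of Proposition \ref{prop:oracle}]
Constants in this proof depend only on $\gamma,\vartheta,\rho_0$. Put
\[
b=\frac{2\vartheta}{1-2\vartheta},\qquad c_-=1-\gamma-2\eta-\frac{\rho_0(1+\gamma)}2,\qquad c_+=\frac{(1+\gamma)(1+\eta)}{1-\eta}.
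\]
By \eqref{eq:cond}, we can fix $\eta\in(0,1)$ such that $b(c_++\eta)\le2c_-$. Define
\[
E_t=\|e_t\|_W^2,\qquad\Delta_t=\rho\mu_tw(\varphi_t),\qquad S_t=\sum_{i<t}\Delta_i,\qquad\bar\mu_t=\mu_t\vee\lambda .
\]
For $t\le\tau$ we have $\|e_t\|_*\le(1+\eta)\bar\mu_t$. For $t<\tau$ we also have $\bar\mu_t=\mu_t$ and $\ip{e_t}{\varphi_t}\ge(1-\eta)\mu_t$. Condition (a) therefore gives
\[
\ip{We_t}{\varphi_t}\ge(1-\gamma-2\eta)\mu_tw(\varphi_t),\qquad\ip{W\varphi_t}{\varphi_t}\le(1+\gamma)w(\varphi_t).
\]
Expanding $e_{t+1}=e_t-\rho\mu_t\varphi_t$, we obtain
\begin{equation}\label{eq:decay}
E_{t+1}\le E_t-2c_-\mu_t\Delta_t,\qquad t<\tau .
\end{equation}

Next, write $E_t=\ip{We_t}f-\sum_{i<t}\rho\mu_i\ip{We_t}{\varphi_i}$. By (b), the first term is at most $\eta E_t+(1+1/(4\eta))\Phi(\bar\mu_t)$. By (a), the sum has absolute value at most $(1+\gamma)(1+\eta)\bar\mu_tS_t$. Hence
\begin{equation}\label{eq:energy}
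E_t\le C_1\Phi(\bar\mu_t)+c_+\bar\mu_tS_t,\qquad t\le\tau .
\end{equation}
Since $E_{t+1}\ge0$, inequality \eqref{eq:decay} gives $\Delta_t\le E_t/(2c_-\mu_t)$. Together with \eqref{eq:energy}, this yields
\begin{equation}\label{eq:step}
S_{t+1}\lesssim S_t+\Phi(\mu_t)/\mu_t,\qquad t<\tau .
\end{equation}

We claim that
\begin{equation}\label{eq:potential}
E_tS_t^b\lesssim B^{1+b}\lambda^{-b},\qquad t\le\tau .
\end{equation}
The left side is zero at $t=0$. For $t<\tau$ there are two cases.

Suppose first that $C_1\Phi(\mu_t)\le\eta\mu_tS_t$. Then $E_t\le(c_++\eta)\mu_tS_t$. With $x=\Delta_t/S_t$, inequality \eqref{eq:decay} gives $E_{t+1}\le E_t(1-bx)\le E_te^{-bx}$. Since $S_{t+1}\le S_te^x$, we get $E_{t+1}S_{t+1}^b\le E_tS_t^b$.

Otherwise $S_t\lesssim\Phi(\mu_t)/\mu_t$. Then $E_{t+1}\le E_t\lesssim\Phi(\mu_t)$ by \eqref{eq:energy}, and $S_{t+1}\lesssim\Phi(\mu_t)/\mu_t$ by \eqref{eq:step}. Since $2\vartheta(1+b)=b$,
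\[
E_{t+1}S_{t+1}^b\lesssim\Phi(\mu_t)^{1+b}\mu_t^{-b}=B^{1+b}\lambda^{-b}.
\]
The constant here does not depend on $t$, so the two cases prove \eqref{eq:potential}.

We now show that $S_\tau\lesssim B/\lambda$. If $S_\tau>B/\lambda$, let $t$ be the first index with $S_t>B/\lambda$. We have $\Phi(\mu)/\mu\le B/\lambda$ for $\mu\ge\lambda$, so \eqref{eq:step} gives $S_t\lesssim B/\lambda$. By \eqref{eq:potential}, $E_t\lesssim B$. Summing \eqref{eq:decay} from $t$ to $\tau-1$ gives $S_\tau-S_t\le E_t/(2c_-\lambda)\lesssim B/\lambda$, as required.

Finally, $\bar\mu_\tau=\lambda$, so \eqref{eq:energy} gives $E_\tau\lesssim B$. Also $\rho\lambda^2\sum_{t<\tau}w(\varphi_t)\le\lambda S_\tau\lesssim B$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
For $\mu\ge1$, the Cauchy--Schwarz inequality suffices. Let $\mu<1$. After lowering $\alpha$, we may assume that $\theta=\theta(\alpha,p)$, and then $\alpha<p/2$.

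Partition $Q$ into $2^{kp}$ congruent cubes, and let $F_k$ be the piecewise Taylor polynomial of $f$ of degree $\lceil\alpha\rceil-1$ on this partition. Then $\sup_Q|f-F_k|\lesssim2^{-k\alpha}$. Let $k_0\ge0$ be the least integer with $2^{-k_0}\le h$, and let $k_1\ge k_0$ be the least integer with $2^{-k_1}\le\mu^{2/(2\alpha+p)}$.

Let $A$ be a cube of level $k\ge k_0$. In coordinates that map $A$ onto $[0,1]^p$, every monomial is a product weight. By Lemma~\ref{lem:weight} and the equivalence of norms on polynomials of bounded degree, every such polynomial $\pi$ satisfies $|\int_Au\pi\,dP|\lesssim\mu P(A)^{1/2}\sup_A|\pi|$. Moreover, the sum of $P(A)^{1/2}$ over the cubes of level $k$ is at most $2^{kp/2}$. Writing $f=F_{k_0}+\sum_{k_0<k\le k_1}(F_k-F_{k-1})+(f-F_{k_1})$, we obtain
\[
\Bigl|\int uf\,dP\Bigr|\lesssim\mu2^{k_0p/2}+\mu\sum_{k_0<k\le k_1}2^{k(p/2-\alpha)}+2^{-k_1\alpha}\|u\|_{L_2(P)}.
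\]
The three terms are of order at most $\mu h^{-p/2}$, $\mu^{2\theta}$ and $\mu^\theta\|u\|_{L_2(P)}$, respectively. The last assertion follows from $\mu\wedge1\le\mu^{2\theta}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:riesz}]
We take $j=1$.

\textit{(i)} Write $A=[x_0,x_0+\ell]\times A'$. Then
\[
\ip{R_1u}{\eins_A}=\ell^s\int\tilde u(x)\,G\Bigl(\frac{x_1-x_0}\ell\Bigr)\eins_{A'}(x')\,dx,\qquad G(x):=s\int_0^1|x-z|^{s-1}dz .
\]
The function $G$ is symmetric about $1/2$. It equals $x^s+(1-x)^s$ on $[0,1]$, and $G(-x)=(1+x)^s-x^s$ for $x>0$. Thus $G-2^{1-s}\eins_{[0,1]}$ consists, up to translation and reflection, of two copies of $G_1$ and two copies of $-G_2$, where
\[
G_1(x)=(1+x)^s-x^s,\qquad G_2(x)=\bigl(2^{1-s}-x^s-(1-x)^s\bigr)\eins\{x<1/2\},\qquad x>0 .
\]
Both functions are nonnegative and nonincreasing. We decompose them into their superlevel intervals and apply Lemma~\ref{lem:round}. Since $\int_0^\infty|\{G_i>t\}|^{1/2}dt=\frac12\int_0^\infty G_i(x)x^{-1/2}dx$, this gives
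\[
\bigl|\ip{R_1u}{\varphi_A}-2^{1-s}\ell^s\ip u{\varphi_A}\bigr|\le(I_1+I_2)\,\ell^s\bx u,\qquad I_i:=\int_0^\infty G_i(x)x^{-1/2}dx .
\]
By concavity, $G_1(x)\le1+sx-x^s$ on $(0,1]$ and $G_1(x)\le sx^{s-1}$ on $[1,\infty)$. Also $(1-x)^s\ge2^{-s}+(1-2^{-s})(1-2x)$ on $[0,1/2]$. Integrating, we get
\[
I_1\le2+\frac{2s}3-\frac2{1+2s}+\frac{2s}{1-2s},\qquad I_2\le2^{-s-1/2}\Bigl(2-\frac2{1+2s}\Bigr)-\frac{2\sqrt2}3(1-2^{-s}).
\]
At $s=1/7$, these bounds are less than $0.94$ and $0.20$, while $2^{1-s}>1.81$. The ratio $1.14/1.81$ is less than $0.63$. By continuity, $I_1+I_2\le0.64\cdot2^{1-s}$ for some $s$ slightly larger than $1/7$. We fix this $s$.

\textit{(ii)} For $r>0$ we have $\int_0^\infty L^{s-3}(L-r)_+\,dL=r^{s-1}/((1-s)(2-s))$. For $I=[z,z+L]$, put $u_I(x')=\int_I\tilde u(x_1,x')\,dx_1$, which we view as a function on the $(d-1)$-dimensional grid. The identity gives
\begin{equation}\label{eq:rep}
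\ip{R_1u}v=s(1-s)(2-s)\int_0^\infty\int_{-L}^1L^{s-3}\ip{u_I}{v_I}\,dz\,dL .
\end{equation}
In particular, $R_1$ is positive semidefinite.

Let $\ell=L\wedge1$. The function $f_I/\ell$ is a combination of sections of $f$ with nonnegative coefficients of sum at most one. It is therefore the restriction to the grid of a member of $C^\alpha([0,1]^{d-1},M)$. By Lemma~\ref{lem:round}, the $(d-1)$-dimensional box norm of $u_I/\ell$ is at most $2\mu/\sqrt\ell$. Proposition~\ref{prop:approx} with $p=d-1$ and $h=1$ yields
\[
|\ip{u_I}{f_I}|\lesssim\mu^\theta\ell^{1-\theta/2}\|u_I\|+\mu^{2\theta}\ell^{2-\theta}.
\]
Since $\theta<s<1$, the integral $\int_0^\infty L^{s-3}(L\wedge1)^{2-\theta}(1+L)\,dL$ is finite. Inserting the last display into \eqref{eq:rep} and applying the Cauchy--Schwarz inequality to its first term proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:var}]
Write $T=[z,z+L]$. Over a distance $L\le L_0$, the weight $\chi$ changes by a factor at most $e$. Hence $\int\chi u^2\asymp L^{-1}\int\chi(z)\bigl(\int_Tu^2\bigr)dz$. Part (i) follows from $\operatorname{Cov}_T(u,u)\le\int_Tu^2\le\operatorname{Cov}_T(u,u)+\bx u^2$.

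Let $p=|I\cap T|/L$, so that $\operatorname{Cov}_T(u,\eins_I)=u(I\cap T)-p\,u(T)$. This vanishes unless $T$ contains an endpoint of $I$. Its absolute value is at most $\bx u(\sqrt{pL}+p\sqrt L)\le2\bx u\sqrt{\ell\wedge L}$. Integration over $z$ gives (ii).

For (iii), we may assume that $u(I)=\mu\sqrt\ell$, where $\mu=\bx u$. If $I\subset T$, then
\begin{equation}\label{eq:inside}
\operatorname{Cov}_T(u,\eins_I)\ge\mu\sqrt\ell\,\bigl(1-\sqrt{\ell/L}\bigr)\ge0 .
\end{equation}
If $T$ contains exactly one endpoint of $I$, then $I\cup T$ and $I\setminus T$ are intervals, and
\begin{align}
\operatorname{Cov}_T(u,\eins_I)&=u(I)-p\,u(I\cup T)-(1-p)\,u(I\setminus T)\nonumber\\
&\ge\mu\Bigl(\sqrt\ell-p\sqrt{\ell+(1-p)L}-(1-p)\sqrt{\ell-pL}\Bigr)\ge\frac{\mu\,p(1-p)L^2}{8(\ell+L)^{3/2}} .\label{eq:cross}
\end{align}
The last step uses that the second derivative of the square root is at most $-\frac14(\ell+L)^{-3/2}$ on $(0,\ell+L]$. Thus every window contributes a nonnegative amount.

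If $\ell\le L/2$, we keep the windows containing $I$. They correspond to a set of $z$ of measure at least $L/2$, and \eqref{eq:inside} gives (iii). If $\ell>L/2$, we keep at each endpoint the windows with $p\in[1/4,1/2]$. Each of these two sets of $z$ has measure $L/4$, and \eqref{eq:cross} gives (iii).
\end{proof}

\subsection{Proofs Related to Section \ref{sec:errlow}}

\begin{proof}[Proof of Proposition \ref{prop:leak}]
Put $\xi=f-q+\varepsilon$, so that $q-f_t=r_t-\xi$. Since $\ip{r_t}{g_t}=\|g_t\|^2$,
\[
\|q-f_{t+1}\|^2=\|q-f_t\|^2-\rho_t\bigl((2-\rho_t)\|g_t\|^2-2\ip\xi{g_t}\bigr).
\]
Moreover, $\ip\xi{g_t}\le\sqrt J\bx\xi\|g_t\|\le(1-\rho_0/2)\|g_t\|^2$. Hence $\|q-f_t\|$ is nonincreasing, and $\|q-f_\tau\|\le\|q\|$. Expanding the square and using the supports of $q$ and $f$, we get
\[
\|f_\tau\|^2\le2\ip{f_\tau}q\le2\|q\|\,\Err_K(f_\tau)^{1/2}.
\]
On the other hand, $f_\tau=f+\varepsilon-r_\tau$, so $|\ip{f_\tau}{\varphi_A}|\ge c\lambda$ for each of the $N$ boxes. Bessel's inequality gives $\|f_\tau\|^2\ge Nc^2\lambda^2$.
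\end{proof}

\subsection{Proofs Related to Sections \ref{sec:exact} and \ref{sec:lower}}

\begin{proof}[Proof of Theorem \ref{thm:exact} (i)]
By compactness, it suffices to treat a cube $K$ for which $Q:=K\oplus\delta_0\subset U$ with some $\delta_0>0$. Let $\chi$ be a Lipschitz product weight that equals one on $K$ and vanishes outside $Q$. Let $\Gamma\ge1$ be a Lipschitz constant of $\chi$ for the $\ell_1$ distance. With $\chi$ acting by multiplication, define
\[
W=\chi+100\,\Gamma\sum_{j=1}^dR_j,\qquad w(\pm\varphi_A)=\inf_A\chi+100\,\Gamma\,2^{1-s}\sum_{j=1}^d\ell_j^s ,
\]
where the $\ell_j\le1$ are the side lengths of $A$.

The oscillation of $\chi$ on $A$ is at most $\Gamma\sum_j\ell_j\le0.01\,w(\varphi_A)$. Lemma~\ref{lem:weight} and Proposition~\ref{prop:riesz}~(i) therefore give condition (a) of Proposition~\ref{prop:oracle} with $\gamma=0.65$. Condition \eqref{eq:cond} holds with $\vartheta=1/7$ and $\rho_0=1/50$, because $1/5<0.35/1.65-0.01$.

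To check (b), let $\mu\ge\lambda$ and $\bx u\le2\mu$. By Lemma~\ref{lem:weight}, $\bx{\chi u}\le2\mu$. Also $\|\chi u\|\le\|u\|_W$ and $\|u\|_{R_j}\le\|u\|_W$. We apply Proposition~\ref{prop:approx} to $\chi u$ on $Q$, where $f$ has smoothness $\beta$, and Proposition~\ref{prop:riesz}~(ii) to each $R_j$. Both are used with $\theta=\theta_*$. This gives
\[
\ip{Wu}f\lesssim\mu^{\theta_*}\|u\|_W+\mu^{2\theta_*}.
\]
Since $\mu^{2\theta_*}\le\lambda^{2\theta_*}(\mu/\lambda)^{2\vartheta}$, condition (b) holds with $B=C\lambda^{2\theta_*}$. Proposition~\ref{prop:oracle} now yields $\Err_K(f_\tau)\le\|f_\tau-f\|_W^2\lesssim\lambda^{2\theta_*}$.
\end{proof}

The lower bounds use the following functions. Fix a smooth $\psi:\mathbb R\to[0,1]$ with support $[1/4,3/4]$, and let $c_\psi=\int\psi>0$. For a fixed interval $I_0$ and small $\delta$, the \textit{bump train on $I_0$} is
\[
v(x)=\sum_{i:\,[i\delta,(i+1)\delta]\subset I_0}(-1)^i\psi(x/\delta-i).
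\]
In model (G), we always choose $\delta$ so that $m\delta$ is an integer tending to infinity. Call the grid measure in model (G), and Lebesgue measure in model (R), the \textit{reference measure}.

For the reference measure, the primitive of $v$ moves monotonically back and forth between two values, which differ by $(c_\psi+o(1))\delta\le\delta$. So the integral of $v$ over an interval of measure $x$ is at most $x\wedge\delta$ in absolute value. The box norm of $v$ is therefore at most $\sqrt\delta$, and it is of this order. It also follows that every interval contains a subinterval, within a single bump, on which the absolute integral is at least as large. Finally, the reference measure is a product measure, so its box norm is multiplicative on tensor products.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textit{The term $\lambda^{2\theta(\alpha,d-1)}$.} Put $c_1=c_\psi^d/4$ and $\Lambda_1=(\Lambda+2)/c_1$, and fix an integer $k\ge64J\Lambda_1^2$. With $i$ ranging over $\{0,\dots,2k-1\}$, let
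\[
u(x)=\sum_{i\text{ even}}\psi(2kx-i),\qquad g(x)=\sum_{i\text{ odd}}\psi(2kx-i),
\]
and set
\[
U=\bigcup_{i\text{ odd}}\Bigl(\frac i{2k},\frac{i+1}{2k}\Bigr)\times(0,1)^{d-1},\qquad K=\operatorname{supp}g\times[1/4,3/4]^{d-1}.
\]
Let $v$ be the bump train on $[1/4,3/4]$, and define
\begin{equation}\label{eq:fq}
f(x)=a\,u(x_1)\prod_{j\ge2}v(x_j),\qquad q(x)=a\,g(x_1)\prod_{j\ge2}v(x_j),
\end{equation}
where $a=\Lambda_1\lambda\delta^{-(d-1)/2}$. Then $f$ vanishes on $U$ and $q$ vanishes outside $K$. The $C^\alpha$ norm of $f$ is $O(a\delta^{-\alpha})$. Hence $f\in\mathcal F(\alpha,\beta,U)$ if $\delta\asymp\lambda^{2/(2\alpha+d-1)}$ with a sufficiently large constant. With this choice $a\asymp\lambda^{\theta(\alpha,d-1)}$. In model (G), conditions \eqref{eq:lambda} and \eqref{eq:grid} give $m\delta\to\infty$, so $\delta$ can be rounded up to a multiple of $1/m$.

For the reference measure, the integral of $u-g$ over an interval of measure $x$ has absolute value at most $x\wedge(1/(2k)+o(1))\le\sqrt{x/k}$. The reference box norm of $f-q$ is thus at most $\Lambda_1\lambda/\sqrt k$. Next, consider the $N\asymp\delta^{-(d-1)}$ disjoint rods $A=[0,1]\times\prod_{j\ge2}[i_j\delta,(i_j+1)\delta)$ that correspond to the bumps of $v$. For the reference measure, the absolute normalized correlation of $f$ with each rod is $(c_\psi^d/2+o(1))\Lambda_1\lambda$.

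In model (R), we transfer these estimates to $\D$ by applying Lemma~\ref{lem:design} to $(f-q)/a$ and $f/a$. Since $a$ is polynomially small in $n$, we have $an^{-1/2}\log n=o(\lambda)$, and the rods have volume $\delta^{d-1}\asymp\lambda^2/a^2\gg(\log n)^2/n$. In both models we conclude that
\[
\bx{f-q}\le\frac{2\Lambda_1\lambda}{\sqrt k}\le\frac\lambda{4\sqrt J},\qquad|\ip f{\varphi_A}|\ge c_1\Lambda_1\lambda=(\Lambda+2)\lambda\quad\text{for every rod }A .
\]
Choose $\kappa_0$ so that $\nu\le\lambda/(4\sqrt J)$. Then Proposition~\ref{prop:leak} applies with $\rho_0=c=1$. Since $N\lambda^2\asymp a^2$ and $\|q\|\le a$, it gives $\Err_K(f_\tau)\gtrsim a^2\asymp\lambda^{2\theta(\alpha,d-1)}$.

\textit{The term $\lambda^{2\theta(\beta,d)}$.} This part works for any $K$ containing a cube. Let $v_1,\dots,v_d$ be the bump trains on the sides of that cube. Put $f(x)=a\prod_jv_j(x_j)$ with $a=\lambda\delta^{-d/2}/(8\sqrt J)$. For $\delta\asymp\lambda^{2/(2\beta+d)}$ with a sufficiently large constant, we have $f\in\mathcal F(\alpha,\beta,U)$ and $a\asymp\lambda^{\theta(\beta,d)}$. In model (G), again $m\delta\to\infty$.

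As above, $\bx f\le\lambda/(4\sqrt J)$. Also $\|f\|^2\gtrsim a^2$, where in model (R) we apply Lemma~\ref{lem:design} to $f^2/a^2$. Now $\sqrt J\bx y\le\lambda/2$, so no step with $\|g_0\|\ge\lambda$ exists. Hence $f_\tau=0$ and $\Err_K(f_\tau)=\|f\|^2\gtrsim\lambda^{2\theta(\beta,d)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact} (ii)]
The second part of the preceding proof gives the term $\lambda^{2\theta(\beta,d)}$. For the other term, let $K_1=[15/32,17/32]$ and $g=\eins_{K_1}$. Let $u:[0,1]\to[0,1]$ be smooth, equal to zero on $[7/16,9/16]$ and equal to one outside $[3/8,5/8]$. On the one-dimensional grid with $m$ large, $0.74\le\bx u\le1$. We claim that
\begin{equation}\label{eq:gap}
\bx{u-g}\le0.94\bx u .
\end{equation}
For every interval $I$, we have $\ip{u-g}{\varphi_I}\ge-\|g\|\ge-0.26$. If $I\supset K_1$, then $\ip{u-g}{\varphi_I}\le\bx u-0.06$. If $I\not\supset K_1$, then $I$ meets $\{u>0\}$ on at most one side of $K_1$, so $\ip{u-g}{\varphi_I}\le\sqrt{7/16}+o(1)\le0.67$. These three bounds prove \eqref{eq:gap}.

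Define $f$ and $q$ by \eqref{eq:fq} with these $u$ and $g$, and with $v$ the bump train on $K_1$. Choose $a$ so that $\bx f=a\bx u\bx v^{d-1}=1.03\lambda$. Then $a\asymp\lambda\delta^{-(d-1)/2}$. As before, a suitable $\delta\asymp\lambda^{2/(2\alpha+d-1)}$ gives $f\in\mathcal F(\alpha,\beta,U)$ and $a\asymp\lambda^{\theta(\alpha,d-1)}$. Take $\kappa_0$ so large that $\nu\le0.01\lambda$. By \eqref{eq:gap},
\[
\bx{f-q+\varepsilon}\le(0.94\cdot1.03+0.01)\lambda\le0.99\lambda .
\]
The box norm of $v$ is attained inside one bump, and by translation inside every bump. So there are $N\asymp\delta^{-(d-1)}$ disjoint boxes with $|\ip f{\varphi_A}|=1.03\lambda$. Proposition~\ref{prop:leak} with $J=\Lambda=1$, $\rho_0=1/50$ and $c=0.02$ gives $\Err_K(f_\tau)\gtrsim a^2$.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:one}}

\begin{proof}[Proof of Theorem \ref{thm:one}]
\textit{Step 1: reduction to ranks.} We may assume that $K$ is an interval with $K\oplus3\delta_0\subset U$. Let $X_{(1)}<\dots<X_{(n)}$ be the ordered design. Identify $u\in L_2(\D)$ with the step function that equals $u(X_{(i)})$ on $((i-1)/n,i/n]$ and zero outside $(0,1]$. This preserves inner products, and by Lemma~\ref{lem:round} it preserves the box norm.

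On the event \eqref{eq:design}, we have $\max_i|X_{(i)}-i/n|=o(1)$ and $|X_{(i)}-X_{(j)}|\lesssim(|i-j|+\log n)/n$. So the design points in $K$ correspond to steps inside $K':=K\oplus\delta_0$. Moreover, the step function of $f$ oscillates by $O(L^\beta)$ on each subinterval of $K\oplus2\delta_0$ of length $L\ge\log n/n$.

Put $L_0=\delta_0/(4\log n)$ and $\chi(z)=\exp(-\dist(z,K')/L_0)$. If $L\le L_0$ and $[z,z+L]\not\subset K\oplus2\delta_0$, then $\chi(z)\le n^{-2}$. Let $H(\mu)=\mu^{2/(2\beta+1)}$ and $\mathcal L=[H(\lambda),L_0]$. Since $\log n/n\le H(\lambda)\le L_0$, we obtain
\begin{equation}\label{eq:init}
V_L(f)\lesssim L^{2\beta},\qquad L\in\mathcal L .
\end{equation}

\textit{Step 2: one boosting step.} Let $\ell_t\le1$ and $\omega_t$ be the quantities of Proposition~\ref{prop:var} for $\varphi_t$, and put $a_t=\rho\mu_t\omega_t$. We have
\[
V_L(e_{t+1})=V_L(e_t)-2\rho\mu_tV_L(r_t,\varphi_t)+2\rho\mu_tV_L(\varepsilon,\varphi_t)+\rho^2\mu_t^2V_L(\varphi_t,\varphi_t).
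\]
Boxes containing one design point show that $\max_i|\varepsilon_i|\le\sqrt n\,\nu$. Hence $\mu_t\le\|y\|\le M+\sqrt n\,\nu$, and $\rho\mu_t\lesssim\nu$. We apply Proposition~\ref{prop:var}~(iii) to $r_t$, and (ii) to $\varepsilon$ and $\varphi_t$. This gives
\begin{equation}\label{eq:onestep}
V_L(e_{t+1})\le V_L(e_t)-c\,\mu_ta_t(1\wedge L/\ell_t)^2+C\nu a_t(1\wedge L/\ell_t)^{1/2}.
\end{equation}
Define
\[
N_L=\nu\sum_{t<\tau}a_t(1\wedge L/\ell_t)^{1/2},\qquad Z=1+\sup_{L\in\mathcal L}L^{-2\beta}N_L<\infty .
\]
Summing \eqref{eq:onestep} and using \eqref{eq:init}, we get
\begin{equation}\label{eq:Z}
\max_{t\le\tau}V_L(e_t)+\sum_{t<\tau:\ \ell_t\le L}\mu_ta_t\lesssim ZL^{2\beta},\qquad L\in\mathcal L .
\end{equation}
We shall prove that $Z\le2$.

\textit{Step 3: the total size of the steps at a given gain.} Let $\tau(\mu)$ be the first $t$ with $\mu_t\le\mu$. For $\mu\in\{\lambda,2\lambda,4\lambda,\dots\}$, put $\mathcal T_\mu=\{t:\tau(2\mu)\le t<\tau(\mu)\}$. These sets partition $\{0,\dots,\tau-1\}$, and $O(\log n)$ of them are nonempty. On $\mathcal T_\mu$ we have $\mu_t>\mu$.

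At $t=\tau(2\mu)$ we have $\bx{e_t}\le3\mu$. If $H(\mu)\le L_0$, then Proposition~\ref{prop:var}~(i) and \eqref{eq:Z} give
\[
V_{L_0}(e_t)\lesssim V_{H(\mu)}(e_t)+\mu^2/H(\mu)\lesssim ZH(\mu)^{2\beta}.
\]
Combined with \eqref{eq:Z} at $L_0$, this shows that $V_{L_0}(e_t)\lesssim Z(L_0\wedge H(\mu))^{2\beta}$ in all cases. Since $\nu=o(\lambda L_0^2)$, inequality \eqref{eq:onestep} shows that each step $t\in\mathcal T_\mu$ decreases $V_{L_0}$ by at least $c\mu L_0^2a_t/2$. Therefore
\[
\sum_{t\in\mathcal T_\mu}a_t\lesssim ZL_0^{-2}(L_0\wedge H(\mu))^{2\beta}/\mu .
\]
We use this bound when $L'\ge L_0\wedge H(\mu)$, and \eqref{eq:Z} otherwise. For every $L'\ge H(\lambda)$ we obtain
\begin{equation}\label{eq:mass}
\sum_{t\in\mathcal T_\mu:\ \ell_t\le L'}a_t\lesssim ZL_0^{-2}\,(L'\wedge H(\mu))^{2\beta}/\mu .
\end{equation}

\textit{Step 4: absorbing the noise.} Fix $L\in\mathcal L$. For $\ell\le1$,
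\[
(1\wedge L/\ell)^{1/2}\le\sum_{j\ge0:\ 2^jL\le2}2^{(1-j)/2}\,\eins\{\ell\le2^jL\}.
\]
Hence \eqref{eq:mass} gives
\[
N_L\lesssim\nu ZL_0^{-2}\sum_{\mu,j}2^{-j/2}x_{\mu,j}^{2\beta}/\mu,\qquad x_{\mu,j}:=2^jL\wedge H(\mu),
\]
where the sum has $O(\log^2n)$ terms. Each term is at most $L^{2\beta}/\lambda$. This is clear if $x:=x_{\mu,j}\le L$. If $x>L$, we use $2^{-j}\le L/x$ and $\mu\ge x^{\beta+1/2}$ to bound the term by
\[
L^{1/2}x^{\beta-1}\le L^{\beta-1/2}\le L^{2\beta}/\lambda .
\]
The first inequality uses $\beta\le1$, and the second uses $L\ge H(\lambda)$. Consequently,
\[
Z-1\lesssim(\nu/\lambda)(\log n)^4Z\lesssim(\log n)^{-1/2}Z ,
\]
and $Z\le2$ for large $n$. Finally, Proposition~\ref{prop:var}~(i) and \eqref{eq:Z} at $L=H(\lambda)$ give
\[
\Err_K(f_\tau)\le\int\chi e_\tau^2\lesssim H(\lambda)^{2\beta}+\lambda^2/H(\lambda)=2\lambda^{2\theta(\beta,1)}.\qedhere
\]
\end{proof}

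\subsection{Proofs Related to Section \ref{sec:cap}}

\begin{proof}[Proof of Theorem \ref{thm:cap}]
It suffices to treat a cube $K=\prod_jK_j$ with $Q:=K\oplus\delta_0\subset U$. Write $\theta=\theta(\beta,d)$. The assumption on $\beta_0$ is equivalent to $\beta_0<d/2$ together with $2\beta_0/(d-2\beta_0)<1-\rho/2$. We can therefore fix $\vartheta>\theta(\beta_0,d)$ and $\gamma>0$ that satisfy \eqref{eq:cond} with $\rho_0=\rho$. Let $W$ be multiplication by the product weight
\[
\chi(x)=\exp\Bigl(-\Gamma\sum_{j=1}^d\dist(x_j,K_j)\Bigr),\qquad\Gamma=\frac{\log n}{\delta_0}.
\]

Let $\varphi=\sum_ic_i\eins_{A_i}\in\mathcal G_{J,h}$ have norm one. Let $w(\varphi)$ be the infimum of $\chi$ over a cube of side $h$ containing the $A_i$. The supremum of $\chi$ over this cube is at most $e^{d\Gamma h}w(\varphi)$, and $\sum_i|c_i|\D(A_i)^{1/2}\le\sqrt J$. By Lemma~\ref{lem:weight}, condition (a) holds with the constant $\sqrt J(e^{d\Gamma h}-1)$. Since $\Gamma h\to0$, this is at most $\gamma$ for large $n$.

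For (b), let $\mu\ge\lambda$ and $\|u\|_*\le2\mu$. Outside $Q$ we have $\chi\le1/n$, so this part of $\X$ contributes at most $Mn^{-1/2}\|u\|_W\lesssim\mu^\theta\|u\|_W$ to $\ip{Wu}f$. By Lemma~\ref{lem:weight}, Proposition~\ref{prop:approx} applies to $\chi u\eins_Q$. Altogether,
\[
\ip{Wu}f\lesssim\mu^\theta\|u\|_W+\mu^{2\theta}+h^{-d/2}\mu^{2\vartheta}.
\]
Since $\vartheta>\theta$ and $\lambda\le n^{-1/4}$, we have $h^{-d/2}\lambda^{2\vartheta}\lesssim\lambda^{2\theta}$. So (b) holds with $B=C\lambda^{2\theta}$, and Proposition~\ref{prop:oracle} gives
\[
\Err_K(f_\tau)\lesssim\lambda^{2\theta},\qquad\sum_{t<\tau}w(\varphi_t)\lesssim\lambda^{2\theta-2}.
\]

It remains to bound the population error. If a cell of $\varphi_t$ meets $K$, then $w(\varphi_t)\ge e^{-d\Gamma h}\ge1/2$. On $K$, the function $f_\tau$ is therefore a linear combination of at most $k:=\lceil C\lambda^{2\theta-2}\rceil$ indicators of boxes. Let $\mathcal H$ be the class of functions $(\bar g-f)\eins_K$, where $g$ is any such combination and $\bar g$ is its clipped version. These functions are bounded by $2M$. By \cite[Theorem 11.2]{gyorfi}, for every $\epsilon>0$,
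\[
\mathbb P\bigl\{\exists u\in\mathcal H:\ \|u\|_{L_2(\PP_X)}>2\|u\|+\epsilon\bigr\}\le3\,\mathbb E\,\mathcal N_2\Bigl(\frac{\sqrt2\,\epsilon}{24},\mathcal H,X_1^{2n}\Bigr)\exp\Bigl(-\frac{n\epsilon^2}{288(2M)^2}\Bigr),
\]
where $\mathcal N_2$ is the empirical $L_2$ covering number on $2n$ independent design points. On these points, $k$ boxes have at most $(2n+1)^{2dk}$ joint traces. For each trace, $g$ ranges over a linear space of dimension at most $k$. The clipped version of such a space has covering number at most $(CM/\epsilon)^{Ck}$ for $\epsilon\le M$, by \cite[Theorems 9.4 and 9.5]{gyorfi}. The choice $\epsilon^2=C'k\log n/n$ with $C'$ large thus makes the probability at most $1/n$. By \eqref{eq:lambda}, $\epsilon^2\lesssim k\lambda^2\lesssim\lambda^{2\theta}$. Clipping does not increase the empirical error, and the assertion follows.
\end{proof}

\section{Conclusion}

We have analyzed the local error of the actual iterates of greedy gradient boosting under a single global stopping rule. In dimension one, boosting with a small learning rate is locally adaptive without regional tuning. In higher dimension, long thin cells carry error from rough regions into smooth ones. In the range of Theorem~\ref{thm:exact}, this error is of the order of the minimax rate of the rough region in one dimension less, with $n/\log n$ in place of $n$. A logarithmic cap on the bin width removes it for smoothness below $d/4$. It remains open whether the same exact rate holds for all H\"older exponents $\beta\le1$ in dimensions $2\le d\le11$, and whether full trees leak more than single cells.

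\end{document}
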